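# SYMMETRIC DUALITY WITH FINITELY MANY COEFFICIENTS: THE CLASSIFICATION FOR FINITE SUPERLINEAR CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the linear spans of all finite-dimensional convex cones of finite, superlinear convex functions on $R^n$ that are closed under infimal convolution. No smoothness or homogeneity is assumed. In suitable coordinates, every member is a quadratic function of one group of variables plus a weighted sum of fixed powers of fixed gauges of the others. The gauges satisfy a decomposition property modeled on Moreau's theorem for polar cones, and the quadratic coefficients and weights range over a Jordan algebra. For even functions, the gauges are norms on independent subspaces. The same structure characterizes the cones whose conjugates span no more dimensions than the cone itself. That dimension is at most $(n+1)(n+2)/2$, and for $n\ge2$ only quadratic functions attain the bound.

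AMS Subject Classification: Primary 90C25; Secondary 52A41, 17C50

Key Words: Symmetric duality, Infimal convolution, Special structure, Gauges, Jordan algebras

## EXPLANATION

Objective functions are often formed by assigning weights to a fixed list of terms. Usually no finite list of terms can express all the resulting dual objectives. Quadratic functions are an exception, and so are the multiples of a power of a norm. This paper finds every case in which the dual requires no more terms than the primal, among objectives that are convex, finite everywhere, and grow faster than linearly.

---

**1. Introduction.** Suppose the objective of a convex program is selected from a family $f=a_1f_1+\dots+a_df_d$. Its dual involves the conjugate $f^*$. Adding two objectives adds their coefficients, but on the dual side it produces an infimal convolution
$$(g\,\square\, k)(v)=\inf_w\{g(w)+k(v-w)\},$$
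and hence a further optimization. If the conjugates also form a linear family with $d$ coefficients, then both operations reduce, on both sides, to operations on coefficients.

Our purpose is to find the families for which this happens. We work in the class $\mathcal F$ of finite convex functions on an $n$-dimensional space, $n\ge1$, such that $f(x)/|x|\to\infty$ as $|x|\to\infty$. These are exactly the finite convex functions with finite conjugates. Theorem 2 gives the answer in this class.

The question comes from McLinden's 1977 report [7]. It formulates symmetry of a duality model as a relation between families of functions and their conjugates, and it builds a model in which sums and convolutions exchange places. Its examples of special structure include quadratic functions and powers of gauges, the latter treated through [10, Theorem 15.3]. Those results supply sufficient conditions for symmetry. We obtain a converse for linear families in $\mathcal F$.

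Several parts of the answer have precedents. Moreau [8] decomposed a vector along two polar cones in 1962, and Zarantonello [13] built a nonlinear spectral theory on such projections in 1971. Anderson and Duffin [1] studied the parallel sum of matrices, which is infimal convolution of quadratic forms. The closest earlier classification is Jensen's [5], from 1988: linear families of positive definite matrices whose inverses also form linear families correspond to Jordan algebras. It is the case of Theorem 2 in which the functions are assumed to be quadratic forms.

Other duality requirements are known to force Jordan structure, notably self-scaling of a barrier [4] and the existence of a gauge-reversing map of a cone (Walsh [12]). In our problem the functions are not assumed homogeneous, and conjugacy is initially known only on an open set of coefficients. Moreover, identifying the algebra of coefficients does not identify the functions. One still has to prove that the functions attached to its simple ideals of rank at least two are quadratic.

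The classification is stated in §2. In §3 conjugation is studied as a mapping between coefficient spaces. Its second derivative yields a Jordan algebra in §4, together with a local conjugacy formula, which is made global in §5. Quadratic structure is established in §6, and linear terms are treated in §7. Some comments follow in §8. We use [10] for convex analysis and [3, Chapters I–IV] for Euclidean Jordan algebras.

**2. Moreau systems and the standard families.** Let $X$ be an $n$-dimensional real vector space and $V$ its dual. A *gauge* will mean a finite, nonnegative, sublinear function. Exponents $p,q>1$ with the same subscript always satisfy $1/p+1/q=1$. A *convex cone* in $\mathcal F$ is a nonempty subset closed under sums and strictly positive multiples.

Let $\gamma_1,\dots,\gamma_r$ be nonzero gauges on $X$ whose only common zero is $0$. We call them a *Moreau system* if every $x\in X$ has a decomposition
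$$x=x_1+\dots+x_r,\qquad \gamma_j(x_j)=\gamma_j(x),\qquad \gamma_i(x_j)=0\quad(i\ne j).\tag{2.1}$$

*Example 1.* Take arbitrary norms on the summands of a direct sum.

*Example 2.* Take the Euclidean distances to a nontrivial closed convex cone and to its polar. Then (2.1) is Moreau's theorem [8].

*Example 3.* On $R^{n+1}/R(1,\dots,1)$, take $\gamma_j(\xi)=\xi_j-\min_i\xi_i$ for $1\le j\le n+1$.

PROPOSITION 1. *Let $\gamma_1,\dots,\gamma_r$ be nonzero gauges whose only common zero is $0$, and let $p_j>1$. They form a Moreau system if and only if there are gauges $\delta_j$ on $V$ such that*
$$\Big(\sum_j t_j\gamma_j^{p_j}/p_j\Big)^*=\sum_j t_j^{1-q_j}\delta_j^{q_j}/q_j\qquad\text{for all }t_1,\dots,t_r>0.\tag{2.2}$$
*In that case $\delta_j$ is the support function of*
$$C_j=\{x\mid\gamma_j(x)\le1,\ \gamma_i(x)=0\text{ for }i\ne j\}.$$
*The $\delta_j$ form a Moreau system, and the relationship between the two systems is symmetric. Also $r\le2n$, and*
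$$\langle x,v\rangle\le\sum_j\gamma_j(x)\delta_j(v).\tag{2.3}$$

PROOF. The sets $C_j$ are compact. For a Moreau system and $\sigma\in R^r_+$, sublinearity and (2.1) give
$$\{x\mid\gamma_j(x)\le\sigma_j\text{ for all }j\}=\sum_j\sigma_jC_j.$$
Let $\delta_j$ be the support function of $C_j$. Then (2.3) holds, and the left side of (2.2) at $v$ equals
$$\sup_{\sigma\ge0}\sum_j\big(\sigma_j\delta_j(v)-t_j\sigma_j^{p_j}/p_j\big).$$
This proves (2.2), which determines the $\delta_j$ uniquely.

Conversely, assume (2.2), and write its left side as $f_t^*$. If $v\in\partial f_t(x)$, then $s\mapsto f_s(x)+f_s^*(v)$ is minimized at $s=t$. Differentiation gives
$$\delta_j(v)=t_j\gamma_j(x)^{p_j-1}.\tag{2.4}$$
Take $t=\mathbf1$. Since $x\in\partial f_{\mathbf1}^*(v)$, the sum and chain rules give $x=\sum_j\gamma_j(x)y_j$ with $y_j\in\partial\delta_j(v)$. The inequality $\langle y_j,\cdot\rangle\le\delta_j$ and (2.2) imply $f_t(y_j)\le t_j/p_j$ for all $t>0$. Hence $y_j\in C_j$, and sublinearity yields (2.1).

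The $\delta_j$ are nonzero because $C_j\ne\{0\}$. Their only common zero is $0$, because $\sum C_j$ is a neighborhood of $0$. Conjugating (2.2) therefore proves the symmetry.

Finally, $\bigcup C_j$ positively spans $X$. By Steinitz's theorem, at most $2n$ of its vectors already do so. Each $C_j$ must contribute a nonzero vector, since otherwise $\gamma_j\equiv0$. Thus $r\le2n$. ∎

Now choose a decomposition $X=X_0\oplus X_1$, an inner product $(\cdot|\cdot)$ on $X_0$, a Moreau system on $X_1$, and exponents $p_j>1$. Either summand may be zero. Consider the functions
$$f(x_0+x_1)=\tfrac12(x_0|Ax_0)+(w|x_0)+\sum_{j=1}^r t_j\gamma_j(x_1)^{p_j}/p_j+\kappa,\tag{2.5}$$
where $A\in\operatorname{Sym}(X_0)$, $w\in X_0$, $t\in R^r$ and $\kappa\in R$. Such a function belongs to $\mathcal F$ exactly when $A$ is positive definite and all $t_j>0$. The set of those belonging to $\mathcal F$ is called a *standard family*.

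THEOREM 2. *Let $\mathcal A\subset\mathcal F$ be a convex cone whose linear span $E$ has finite dimension $d$. The conjugates of its members span at least $d$ dimensions, and the following are equivalent.*

(a) *Some convex cone between $\mathcal A$ and $E\cap\mathcal F$ is closed under infimal convolution.*

(b) *The conjugates span exactly $d$ dimensions.*

(c) *For suitable data as above, $E$ consists of the functions (2.5) with $(A,t)\in\mathcal J$, $w\in W$ and $\kappa\in R_0$, where:*

- *$\mathcal J$ is a subspace of $\operatorname{Sym}(X_0)\times R^r$ closed under $(A,t)\mapsto(A^2,t_1^2,\dots,t_r^2)$. It contains $(I,\mathbf1)$ and $(2I,p_1,\dots,p_r)$, and it projects onto $R^r$.*
- *$W$ is a subspace of $X_0$ invariant under every $A$ occurring in $\mathcal J$.*
- *Either $R_0=R$, or both $R_0$ and $W$ are zero.*

PROOF THAT (c) IMPLIES (a). By Proposition 1, the conjugate of (2.5) has the same form, with gauges $\delta_j$, exponents $q_j$, and coefficients
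$$A^{-1},\qquad -A^{-1}w,\qquad t_j^{1-q_j},\qquad \tfrac12(w|A^{-1}w)-\kappa.\tag{2.6}$$
The space $\mathcal J$ contains all functions of its elements and all products of commuting elements. Using the spectral idempotents of $(2I,p_1,\dots,p_r)$, we see that $(A,t)\mapsto(A^{-1},(t_j^{1-q_j}))$ permutes its positive definite elements. Also $A^{-1}W=W$. Hence the conjugates of $E\cap\mathcal F$ form a convex cone. Since $(f\square g)^*=f^*+g^*$, the cone $E\cap\mathcal F$ is closed under infimal convolution. ∎

The other assertions are proved in §§3–7. We first record some consequences.

COROLLARY 2A. *A subset of $\mathcal F$ lies in a finite-dimensional convex cone in $\mathcal F$ closed under infimal convolution if and only if it lies in a standard family.*

COROLLARY 2B. *Suppose the conditions of Theorem 2 hold and all members of $\mathcal A$ are even. Then $X=X_0\oplus K_1\oplus\dots\oplus K_r$, with fixed norms on the $K_j$ and fixed exponents $p_j>1$, and every member has the form*
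$$\tfrac12(x_0|Ax_0)+\sum_jt_j\|x_j\|_j^{p_j}/p_j+\kappa .$$

PROOF. Evenness gives $W=0$. Since $\mathcal J$ projects onto $R^r$, each $\gamma_j$ is even. Thus $K_j=R_+C_j$ is a subspace. These subspaces span $X_1$ by (2.1). They are independent because $\gamma_j(\sum x_i)=\gamma_j(x_j)$ for $x_i\in K_i$. ∎

COROLLARY 2C. *Under the conditions of Theorem 2, $d\le\binom{n+2}2$. If $n\ge2$, equality holds only when $E$ is the space of all polynomials of degree at most two.*

PROOF. Put $m=\dim X_0$. By Proposition 1,
$$d\le\tbinom{m+2}2+2(n-m)=\tbinom{n+2}2-\tfrac12(n-m)(n+m-1).\qquad∎$$

**3. Conjugation as a mapping between coefficient spaces.** Write $\Lambda f=f^*$. Call finite-dimensional spaces $E,E'$ of continuous functions on $X,V$ *matched* if $\Lambda$ maps some nonempty open set $\Omega\subset E$, contained in $\mathcal F$, onto an open set $\Omega'\subset E'$. This notion is symmetric, so every result about it has a dual version.

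PROPOSITION 3. *Let $\mathcal A,E,d$ be as in Theorem 2, and let $E'$ be the span of $\Lambda\mathcal A$. Then $\dim E'\ge d$, and equality implies that $E,E'$ are matched. Equality holds if $\mathcal A$ is closed under infimal convolution.*

PROOF. Let $\Omega$ be the interior of $\mathcal A$ in $E$. For each $v$, the function $f\mapsto f^*(v)$ is convex and finite on $\Omega$, hence locally Lipschitz. If $\dim E'<\infty$, then $\Lambda:\Omega\to E'$ is a continuous injection. Invariance of domain gives the first two assertions.

Suppose $\mathcal A$ is closed under infimal convolution, and fix $g\in\mathcal A$. The map $f\mapsto f\square g$ from $\Omega$ to $E$ is injective, as conjugation shows. It is continuous because each of its values is concave in $f$. Its image is therefore open and lies in $\Omega$. Thus $\Lambda\Omega+\Lambda\mathcal A\subset\Lambda\Omega$. In particular, differences of elements of $\Lambda\Omega$ span $E'$.

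If $\dim E'>d$, evaluation at suitable $d+1$ points maps $E'$ onto $R^{d+1}$. Composing with $\Lambda$ gives a locally Lipschitz map $\Phi:\Omega\to R^{d+1}$. Its image has measure zero, is closed under addition, and lies in no affine hyperplane. We can therefore choose differentiability points $f_j$ and directions $h_j$, $0\le j\le d$, such that the vectors $D\Phi(f_j)h_j$ are independent. The continuous map
$$s\mapsto\sum_j\Phi(f_j+s_jh_j)$$
has an invertible derivative at $0$. By Brouwer's theorem its image has interior. That image lies in $\Phi(\Omega)$, a contradiction. ∎

This proves the dimension inequality and (a) ⇒ (b) in Theorem 2. It remains to derive (c) for matched spaces.

Every member of a matched space is a difference of finite convex functions. Its directional derivatives $h'(x;\xi)$ exist and depend linearly on $h$. We shall often use the following *sign rule*: a linear function that vanishes at a point and is nonnegative near that point vanishes identically.

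For example, apply the rule to $h\mapsto h'(x;\xi)+h'(x;-\xi)$. It shows that if one member of $\Omega$ is differentiable at $x$, then so is every member of $E$.

PROPOSITION 4. *For matched spaces, $\Lambda:\Omega\to\Omega'$ is a $C^1$ diffeomorphism. The isomorphism $J_f=-D\Lambda(f)$ satisfies*
$$(J_fh)(v)=h(x)\qquad\text{whenever }h\in E,\ v\in\partial f(x).\tag{3.1}$$
*Both spaces are invariant under the dilations $h\mapsto h(\lambda\,\cdot)$, $\lambda>0$.*

PROOF. Put $F_v(f)=f^*(v)$. The function $v\mapsto F_v'(f;h)$ is a pointwise limit of members of $E'$. It therefore belongs to $E'$ and is continuous.

Suppose $f^*$ is differentiable at $v$, with gradient $x$. For small $s$, the functions $f+sh$ are convex combinations of two fixed members of $\Omega$, so they are uniformly superlinear. The maximizers defining $F_v(f+sh)$ consequently tend to $x$, and $F_v'(f;h)=-h(x)$.

Such points $v$ are dense. Hence $F_v'(f;h)$ is linear in $h$ for every $v$. Each convex function $F_v$ is thus differentiable on $\Omega$, and so is $C^1$. Since finitely many evaluations give coordinates on $E'$, the map $\Lambda$ is $C^1$. The same holds for its inverse. For $v\in\partial f(x)$, the functional $h\mapsto-h(x)$ is a subgradient of $F_v$ at $f$, which proves (3.1).

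For $\lambda$ near $1$, the function $(\lambda f)^*=\lambda f^*(\cdot/\lambda)$ lies in $E'$. Apply this to a basis of $E'$ taken from $\Omega'$ and iterate. This proves dilation invariance of $E'$, and symmetry gives it for $E$. ∎

Write $h(\lambda\,\cdot)=\lambda^\Theta h$ on $E$, and define $\Theta'$ similarly on $E'$. Differentiating along rays gives
$$(\Theta f)(x)=\langle x,v\rangle=(\Theta'f^*)(v)\qquad(v\in\partial f(x)).\tag{3.2}$$
We may enlarge $\Omega,\Omega'$ to be invariant under positive multiples and dilations. Notice also that
$$0\in\partial f^*(v)\quad\Longrightarrow\quad\partial f^*(v)=\{0\}.\tag{3.3}$$
Indeed, if $x$ also belongs to this subdifferential, (3.1) gives $h(x)=h(0)$ for all $h\in E$. Then $f(\lambda x)=f(0)$ for all $\lambda>0$, so $x=0$.

The next proposition replaces smoothness assumptions in what follows.

PROPOSITION 5. *Fix $v\in V$. For $g\in\Omega'$ and $y\in\operatorname{ri}\partial g(v)$, the set $Z(v)=\partial g^*(y)$ depends on neither $g$ nor $y$. If $v\in\operatorname{ri}\partial g^*(x)$, then $Z(v)=\partial g^*(x)$.*

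PROOF. For $y\in\partial g(v)$, the quantity
$$g(w)-g(v)-\langle y,w-v\rangle\tag{3.4}$$
is nonnegative, and vanishes exactly when $w\in\partial g^*(y)$. It is affine in $y$. It therefore vanishes at a relative interior point of $\partial g(v)$ exactly when its maximum over that set vanishes. The maximum is
$$g(w)-g(v)+g'(v;v-w).$$
By the sign rule, its vanishing does not depend on $g\in\Omega'$.

In the last assertion, $x\in\partial g(v)$ gives $Z(v)\subset\partial g^*(x)$. Conversely, (3.4) is a nonnegative affine function of $w$ on $\partial g^*(x)$. It vanishes at the relative interior point $v$, hence on the whole set. ∎

PROPOSITION 6. *All members of matched spaces $E,E'$ are differentiable at $0$. Put*
$$N=\{h\in E\mid h(0)=0,\ \nabla h(0)=0\},$$
*let $M\subset V$ be the space of linear functions in $E$, and define $N'$ and $M'\subset X$ likewise. Then*
$$E=N\oplus M\oplus R_0,\qquad E'=N'\oplus M'\oplus R_0,$$
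*where $R_0$ is zero or the space of constants. The spaces $N,N'$ are matched, $\dim M=\dim M'$, and $E$ is invariant under translations by $M'$.*

PROOF. Fix $f\in\Omega$, $g=f^*$ and $v\in\partial f(0)$. By (3.3), $g$ is differentiable at $v$ with gradient $0$. Thus $Z(v)=\partial f(0)$, and every member of $E'$ is differentiable at $v$.

Let $L=\{\nabla k(v)\mid k\in E'\}$. The gradients with $k\in\Omega'$ form a cone containing a neighborhood of $0$ in $L$, so they fill $L$. By dilation invariance, $\nabla g(\lambda v)$ exists and belongs to $L$ for every $\lambda>0$. As $\lambda\downarrow0$, these gradients have a cluster point $y\in L\cap\partial g(0)$.

The dual of (3.3) gives $\partial f(y)=\{0\}$. Hence every member of $E$ is differentiable at $y$. Write $y=\nabla k(v)$ with $k\in\Omega'$. Then
$$\partial f(0)=Z(v)=\partial k^*(y)$$
is a single point. This proves differentiability at $0$, and the dual statement follows by symmetry.

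For $h\in E$, the limits of $h(\lambda\,\cdot)$ and $(h(\lambda\,\cdot)-h(0))/\lambda$ as $\lambda\downarrow0$ belong to $E$. This gives the direct sums. The identity $(f+\kappa)^*=f^*-\kappa$ shows that constants occur on both sides or on neither. For small $m\in M$, the identity $(f+m)^*=f^*(\cdot-m)$ shows that translation by $m$ preserves $E'$. Iteration covers all of $M$, and the dual statement covers $M'$.

Let $\pi:E\to N$ be the projection. For $f\in\Omega$,
$$(\pi f)^*=f^*(\cdot+\nabla f(0))+f(0).$$
This function belongs to $E'$, is nonnegative, and vanishes at $0$. It therefore belongs to $N'$. So $\Lambda$ injects the open set $\pi\Omega$ continuously into $N'$, and $\dim N\le\dim N'$. Symmetry gives equality. Invariance of domain shows that $N,N'$ are matched, and counting dimensions gives $\dim M=\dim M'$. ∎

**4. The Jordan algebra of coefficients.** We begin with a criterion for Jordan structure. Its hypothesis on multiplication operators is familiar from the theory of quadratic vector fields on tube domains [6]. The last part of the proof follows the Koecher–Vinberg argument in [3, Chapter III].

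PROPOSITION 7. *Let $P$ be a closed pointed convex cone with interior in a finite-dimensional space $N$. Let $\mathfrak g$ be the Lie algebra of its linear automorphism group. Suppose a commutative bilinear product, with operators $L_hk=h\circ k$, satisfies*
$$L_h\in\mathfrak g,\qquad h\circ h\in P\qquad(h\in N).$$
*If $L_u$ is invertible for some $u\in\operatorname{int}P$, then $N$ is a Euclidean Jordan algebra whose cone of squares is $P$.*

PROOF. On $\operatorname{int}P$ put
$$\varphi(u)=\log\int_{P^*}\exp(-\langle u,s\rangle)\,ds,$$
where $P^*$ is the dual cone. Its Hessian $H_u$ is positive definite, and $u^\dagger=-D\varphi(u)$ is strictly positive on $P\setminus\{0\}$. For an automorphism $T$ of $P$ one has $\varphi(Tu)=\varphi(u)-\log|\det T|$. Hence $\langle u^\dagger,h\circ u\rangle=\operatorname{tr}L_h$. Differentiating in $u$ gives
$$H_u(L_uh,k)=\langle u^\dagger,h\circ k\rangle.\tag{4.1}$$
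Thus $L_u$ is self-adjoint and positive semidefinite for $H_u$. Its kernel is $\{h\mid h\circ h=0\}$, independently of $u$. It is therefore positive definite for every interior $u$.

Fix such a $u$, and put
$$e=L_u^{-1}u=\int_0^\infty\exp(-sL_u)u\,ds.$$
The integrand lies in $\operatorname{int}P$, so $e$ does too. The operator $L_e-I\in\mathfrak g$ annihilates $u$, and is consequently skew for $H_u$. Its eigenvalues are real by (4.1) at $e$. Hence $L_e=I$.

Put $S(h,k,l)=H_e(h\circ k,l)$. Differentiating (4.1) at $e$ gives
$$D^3\varphi(e)[h,k,l]=-S(h,l,k)-S(h,k,l).$$
The left side is fully symmetric, and $S$ is symmetric in its first two arguments. It follows that $S$ is fully symmetric and equals $-\frac12D^3\varphi(e)$.

The commutator $[L_k,L_l]\in\mathfrak g$ annihilates $e$, so its exponentials preserve $S$. Therefore
$$0=S(h,h,[L_k,L_l]h)=H_e([L_h,L_{h\circ h}]k,l).$$
This is the Jordan identity, and $H_e$ is an associative inner product.

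The squares lie in $P$ by hypothesis. Conversely, for $u\in\operatorname{int}P$ all eigenvalues of $L_u$ are positive, so $u$ is a square. Taking closures finishes the proof. ∎

Until §7 we work with the matched spaces $N,N'$ of Proposition 6, and $\Omega,\Omega'$ refer to these spaces. Let $P,P'$ be their cones of nonnegative functions. By (3.3), members of $\Omega$ are positive away from $0$. In particular, $\Omega\subset\operatorname{int}P$. Since $\lambda^{\Theta-I}\to0$ on $N$ as $\lambda\downarrow0$, the eigenvalues of $\Theta$ have real part greater than $1$. The same holds for $\Theta'$.

PROPOSITION 8. *The space $N$ has a Euclidean Jordan structure, with cone of squares $P$ and unit $e\in\Omega$, having these properties.*

(a) *The functions in each simple ideal $N_i$ are positively homogeneous of one degree $p_i>1$. If $N_i$ has rank at least two, then $p_i=2$.*

(b) *There is a linear isomorphism $\iota:N\to N'$ with $\iota P=P'$, carrying $N_i$ to functions of degree $q_i$, such that for $a=\sum a_i$ near $e$,*
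$$\Lambda a=\iota(a^\sharp),\qquad a^\sharp=\sum_i a_i^{\,1-q_i}.\tag{4.2}$$
*The powers are taken in the algebras $N_i$.*

PROOF. By (3.1), every $J_f$ maps $P$ onto $P'$. Apply Alexandrov's theorem [11, Theorem 13.51] to the convex functions $F_v$ used as coordinates of $\Lambda$. For almost every $f\in\Omega$, the map $J$ is differentiable at $f$ and $D^2\Lambda(f)$ is symmetric. At such an $f$ define
$$h\circ k=J_f^{-1}D^2\Lambda(f)[h,k].$$
Convexity of every $F_v$ gives $h\circ h\in P$. The operator $L_h$ is the derivative at $s=0$ of the curve $J_f^{-1}J_{f-sh}$ in the closed group $\operatorname{Aut}P$. Hence $L_h\in\mathfrak g$.

Formula (3.1) also gives
$$J_{\lambda f}=\lambda^{-\Theta'}J_f,\qquad J_{\lambda^{\Theta-I}f}=J_f\lambda^{-\Theta}.$$
With $b=(\Theta-I)f$, differentiation yields
$$L_f=J_f^{-1}\Theta'J_f,\qquad L_b=\Theta.\tag{4.3}$$
Proposition 7 now applies. Denote the unit by $e_f$. The simple ideals $N_i$ are the minimal nonzero $\mathfrak g$-invariant subspaces, so they do not depend on $f$.

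By (4.3), $f\circ b=f+b$, or
$$(f-e_f)\circ(b-e_f)=e_f.$$
Since the eigenvalues of $L_f$ exceed $1$, the operator $L_{f-e_f}$ is invertible and $b-e_f=(f-e_f)^{-1}$. Thus $f$ and $b$ are diagonal in a common Jordan frame.

Suppose $\Theta$ is not scalar on $N_i$. Let $\alpha>\beta$ be the two largest distinct eigenvalues of the component of $b$ in $N_i$. All off-diagonal Peirce spaces in a simple algebra are nonzero. Hence $(\alpha+\beta)/2$ is the second largest eigenvalue of $\Theta=L_b$ on $N_i$, and $f$ has no component in its eigenspace. That eigenspace and its spectral projection depend only on $\Theta$ and $N_i$. Almost every $f\in\Omega$ would therefore lie in a fixed proper subspace, which is impossible.

Consequently $\Theta=p_iI$ on $N_i$. The component of $f$ there is $q_i$ times that of $e_f$, and $\Theta'=q_iI$ on $J_fN_i$.

Fix one such $f$. Divide its product on $N_i$ by $q_i$, so that the new unit is $e=f$. Define $\iota=J_e/(q_i-1)$ on $N_i$. By (3.1) and (3.2),
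$$J_aa=(\Theta'-I)\Lambda a.\tag{4.4}$$
Identify $N'$ with $N$ through $\iota$. Then $\Lambda e=e$. For $a$ near $e$, the map $J_e^{-1}J_a$ belongs to the identity component of $\operatorname{Aut}P$, and hence preserves each $N_i$. Thus $\Lambda$ splits locally into maps $\Lambda_i$ of the separate ideals.

If $N_i$ has rank one, (4.4) integrates to $\Lambda_i(t)=t^{1-q_i}$.

Otherwise, give the open cone of $N_i$ its canonical Riemannian metric, which is invariant under all linear automorphisms. On this ideal, (4.4) gives
$$|D\Lambda_i(a)h|_{\Lambda_i a}=(q_i-1)|J_ah|_{J_aa}=(q_i-1)|h|_a.$$
So $\Lambda_i$ is a local homothety, and it is smooth by the Myers–Steenrod theorem [9]. The cone is the product of a line and a nontrivial symmetric space of noncompact type. Its scalar curvature is a nonzero constant, which forces $q_i-1=1$. Finally, Jordan inversion is an isometry with the same value and derivative as $\Lambda_i$ at the unit. The two maps therefore agree near the unit. ∎

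**5. Continuation of the conjugacy formula.** For clarity write $f_a$ for the function $a\in N$, and put $g_a=\iota a$. We have proved $f_a^*=g_{a^\sharp}$ only near $e$. For other $a\in\operatorname{int}P$, even the convexity of $f_a$ remains to be shown.

PROPOSITION 9. *For every $a\in\operatorname{int}P$, the functions $f_a$ and $g_{a^\sharp}$ belong to $\mathcal F$ and are conjugate to each other.*

PROOF. By the spectral theorem it suffices to fix a Jordan frame $c_1,\dots,c_m$ and consider $a=\sum t_jc_j$, $t>0$. Write $f_t,g_t$ for the corresponding functions, and let $p_j$ be the degree belonging to $c_j$. Define nonnegative, positively homogeneous functions by
$$f_{c_j}=\gamma_j^{p_j}/p_j,\qquad g_{c_j}=\delta_j^{q_j}/q_j.\tag{5.1}$$
Products and powers of $m$-tuples will be componentwise. For $t$ near $\mathbf1$, the derivation of (2.4) applies and gives
$$v\in\partial f_t(x)\quad\Longrightarrow\quad\delta(v)=t\,\gamma(x)^{p-1}.\tag{5.2}$$

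We claim that for every $x$ and every positive $m$-tuple $s$, there is a point $y$ with
$$\gamma(y)=s\gamma(x),\qquad f_{c_j}'(y;\cdot)=s_j^{p_j-1}f_{c_j}'(x;\cdot)\quad\text{for all }j.\tag{5.3}$$
It suffices to prove this for $s$ in a neighborhood of $\mathbf1$ independent of $x$, because the assertion can then be iterated.

Put $\bar s=s^{1-p}$, so that $g_s^*=f_{\bar s}$. Choose
$$v\in\operatorname{ri}\partial f_{\mathbf1}(x),\qquad y\in\operatorname{ri}\partial g_s(v).$$
Two applications of (5.2) give $\gamma(y)=s\gamma(x)$. Proposition 5 gives
$$\partial f_{\bar s}(y)=Z(v)=\partial f_{\mathbf1}(x).\tag{5.4}$$
By (3.2), $\langle y,\cdot\rangle$ is constant on this set. Apply the sign rule to $t\mapsto f_t'(x;y)+f_t'(x;-y)$. For $t$ near $\mathbf1$, it shows that
$$\langle y,w\rangle=f_t'(x;y)\qquad\text{for every }w\in\partial f_t(x).$$
For such $w$, (5.2) gives $\delta(w)=t\bar s\,\gamma(y)^{p-1}$. Therefore
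$$f_{t\bar s}(y)+f_{t\bar s}^*(w)-\langle y,w\rangle
=\sum_jt_j\bar s_j\gamma_j(y)^{p_j}-f_t'(x;y).$$
The right side is linear in $t$. It is nonnegative near $\mathbf1$ by Fenchel's inequality, and vanishes at $\mathbf1$ by (5.4). Hence it vanishes identically, and $\partial f_t(x)\subset\partial f_{t\bar s}(y)$.

For each $\xi$, the linear function $t\mapsto f_{t\bar s}'(y;\xi)-f_t'(x;\xi)$ is now nonnegative near $\mathbf1$ and zero at $\mathbf1$. A third use of the sign rule proves (5.3).

Let $t>0$ and $v\in V$ be arbitrary. The function $f_t$ is continuous and superlinear, since $f_t\ge(\min_jt_j)f_{\mathbf1}$. Choose $x$ maximizing $\langle\cdot,v\rangle-f_t$, and apply (5.3) with $s^{p-1}=t$. Then
$$\langle\xi,v\rangle\le f_t'(x;\xi)=f_{\mathbf1}'(y;\xi)\qquad\text{for all }\xi.$$
Thus $v\in\partial f_{\mathbf1}(y)$, and (5.2) yields $\delta(v)=t\gamma(x)^{p-1}$. Optimality along the ray through $x$ gives $\langle x,v\rangle=\sum t_j\gamma_j(x)^{p_j}$. Consequently
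$$f_t^*(v)=\sum_jt_j\gamma_j(x)^{p_j}/q_j=g_{t^\sharp}(v).$$
The same argument with the two sides exchanged gives $g_{t^\sharp}^*=f_t$. Both functions are therefore convex. ∎

COROLLARY 9A. *For every Jordan frame, the functions $\gamma_j$ and $\delta_j$ in (5.1) are Moreau systems related as in Proposition 1.*

PROOF. The functions $f_{c_j},g_{c_j}$ are limits of convex functions. Hence $\gamma_j,\delta_j$ have convex level sets and are gauges. They are nonzero because $c_j\ne0$, and $f_e$ is positive away from $0$. Now apply Propositions 9 and 1. ∎

**6. Ideals of higher rank consist of quadratic forms.** Equip $N$ with its trace inner product, in which primitive idempotents have length one. Write
$$f_a(x)=\langle a,\mu(x)\rangle,\qquad g_a(v)=\langle a,\nu(v)\rangle.$$
Since $P$ is self-dual, $\mu$ and $\nu$ take values in $P$.

By Proposition 9, formula (3.1) holds throughout $\operatorname{int}P$. Thus, if $v\in\partial f_a(x)$, the components of $\mu(x)$ and $\nu(v)$ in any simple ideal vanish together. On an ideal of degree two,
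$$\nu(v)=Q_a\mu(x).\tag{6.1}$$
Here $Q_a=2L_a^2-L_{a\circ a}$, and we have used that the derivative of inversion is $-Q_a^{-1}$.

For a primitive idempotent $c$, let $\gamma_c,\delta_c$ be its gauges, and put
$$K_c=\{x\mid\mu(x)\in R_+c\},\qquad K_c'=\{v\mid\nu(v)\in R_+c\}.$$
In any frame containing $c$, these are the common zero sets of the other gauges. They are therefore closed convex cones, and they are nonzero by Corollary 9A.

PROPOSITION 10. *If $c$ is a primitive idempotent in a simple ideal of rank at least two, then $K_c$ is a subspace and $f_c$ is a quadratic form.*

PROOF. Choose an orthogonal primitive idempotent $\bar c$ in the same ideal. Choose $k$ in their joint Peirce space with $k\circ k=c+\bar c$. The elements $c,k,\bar c$ span a copy of the real symmetric $2\times2$ matrices. For real $\tau$ put
$$u_\tau=c+\tau k+\tau^2\bar c,\qquad a_\tau=u_\tau+e-c.$$
Matrix calculation gives $a_\tau\in\operatorname{int}P$ and $Q_{a_\tau}c=u_\tau$.

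*Step 1: lines on which $\nu$ has rank one.* Suppose $2\mu(x)=c$. The functions $f_{\bar c}$ and $f_{e-c}$ are sums of powers, with exponents greater than one, of gauges vanishing at $x$. Their derivatives at $x$ are zero. Hence
$$f_{a_\tau}'(x;\cdot)=f_e'(x;\cdot)+\tau f_k'(x;\cdot).$$
This is sublinear for every real $\tau$. Dividing by $|\tau|$ and letting $\tau\to\pm\infty$ shows that $f_k'(x;\cdot)$ is linear. Write it as $\langle\cdot,w\rangle$. For every $v\in\partial f_e(x)$ we have $v+\tau w\in\partial f_{a_\tau}(x)$. By (6.1) and homogeneity,
$$2\nu(v+\tau w)=u_\tau\quad(\tau\in R),\qquad 2\nu(\pm w)=\bar c.\tag{6.2}$$
Every $v$ with $2\nu(v)=c$ arises in this way, by taking $x\in\partial g_e(v)$.

Apply the same reasoning on the dual side at $w$, exchanging $c$ and $\bar c$. It gives $g_k'(w;\cdot)=\langle z,\cdot\rangle$ with $2\mu(\pm z)=c$. Since $\langle k,k\rangle=2$, formula (6.2) gives $g_k(w+\varepsilon v)=\varepsilon$ for $\varepsilon>0$. We have therefore proved that
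$$2\nu(v)=c\quad\Longrightarrow\quad\text{there is }z\text{ with }2\mu(\pm z)=c,\ \langle z,v\rangle=1.\tag{6.3}$$

*Step 2: the cones are subspaces.* Put $L=K_c\cap(-K_c)$ and $L'=K_c'\cap(-K_c')$. By (6.3), no nonzero element of $K_c'$ annihilates $L$. By symmetry, no nonzero element of $K_c$ annihilates $L'$. In particular, the pairing of $L$ with $L'$ is nondegenerate.

Given $v\in K_c'$, choose $v'\in L'$ such that $v-v'$ annihilates $L$. Since $v-v'\in K_c'$, it is zero. Thus $K_c'=L'$, and likewise $K_c=L$. Moreover, (6.3) and (2.3) give $\delta_c(-v)\ge\delta_c(v)$ on $K_c'$. So $\delta_c$ is a norm there. These conclusions apply to every primitive idempotent of the ideal.

*Step 3: the norm is Euclidean.* The elements $c_\pm=u_{\pm1}/2$ are orthogonal primitive idempotents. By (6.2), for every $v\in K_c'$ there is $Uv\in K_{\bar c}'$ such that
$$v\pm Uv\in K_{c_\pm}',\qquad g_e(Uv)=g_e(v),\qquad g_e(v\pm Uv)=2g_e(v).$$
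The condition $v+Uv\in K_{c_+}'$ determines $Uv$ uniquely, because $K_{\bar c}'\cap K_{c_+}'=\{0\}$. Hence $U$ is linear.

If $y,y'$ lie in the subspaces belonging to two orthogonal primitive idempotents of this ideal, then $g_e(y+y')=g_e(y)+g_e(y')$. To see this, complete the idempotents to a frame, and note that a gauge is invariant under translation along any subspace on which it vanishes. Apply this identity to the two decompositions
$$(v+Uv)+(v'-Uv')=(v+v')+U(v-v').$$
We obtain
$$2g_e(v)+2g_e(v')=g_e(v+v')+g_e(v-v')\qquad(v,v'\in K_c').$$
Since $g_e=\delta_c^2/2$ on $K_c'$, this is the parallelogram law. The set $\{v\in K_c'\mid\delta_c(v)\le1\}$ is thus a centered ellipsoid in $K_c'$. By Corollary 9A its support function is $\gamma_c$. Hence $f_c=\gamma_c^2/2$ is a quadratic form on $X$. ∎

Let $N_0$ be the sum of the ideals of rank at least two. It is spanned by its primitive idempotents, so all its members are quadratic forms.

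COROLLARY 10A. *There is a decomposition $X=Y_0\oplus Y_1$ such that the members of $N_0$ are invariant under translation by $Y_1$, and the members of the other ideals are invariant under translation by $Y_0$.*

PROOF. Fix a frame. Let $Y_0$ be the sum of the subspaces $K_{c_j}$ with $c_j\in N_0$. The remaining gauges vanish on $Y_0$ and are invariant under it.

Let $Y_1$ be the common kernel of the semidefinite forms $f_a$, $a\in N_0\cap P$. These forms span $N_0$, and $Y_1$ contains $K_{c_j}$ whenever $c_j\notin N_0$. The decomposition (2.1) gives $X=Y_0+Y_1$. The sum is direct because $f_e$ vanishes on $Y_0\cap Y_1$. ∎

**7. Linear terms and the completion of the proof.** Return to $E=N\oplus M\oplus R_0$, and put $X_0=Y_0+M'$. We first show that
$$h(x+z)=h(x)+h(z)+\langle x,B_hz\rangle\qquad(h\in N,\ z\in X_0,\ x\in X),\tag{7.1}$$
where $B_h:X_0\to V$ is linear. This is clear for $h\in N_0$.

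Let $h=\gamma_c^p/p$ span an ideal of rank one, and let $z\in M'$. Translations along $z$ form a continuous one-parameter group on the finite-dimensional space $E$. Thus the derivative $D_zh$ exists everywhere and belongs to $E$. It depends linearly on $z$ and is positively homogeneous of degree $p-1$.

If $p=2$, then $D_zh$ is linear by Proposition 6, and integration gives (7.1). If $p\ne2$, then $D_zh$ belongs to $N$ and, by its degree, has no component in $Rc$. It vanishes wherever $\gamma_c=0$. In particular, it vanishes on the nonzero cone $K_{c'}$ for every primitive idempotent $c'$ in another ideal. It is therefore orthogonal to all such $c'$, so $D_zh=0$. Since $h$ is also invariant under $Y_0$, (7.1) follows in both cases.

Every $h\in N$ is now a quadratic form on $X_0$, and $\langle z,B_ez\rangle=2f_e(z)>0$ for $z\ne0$. Corollary 10A and the translation invariance of $E$ give
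$$B_hY_0\subset Y_1^\perp,\qquad B_hM'\subset M.$$
For $h=e$, both inclusions are equalities by dimension. Hence $B_hX_0\subset B_eX_0$ for all $h$.

Define $X_1=(B_eX_0)^\perp$. Then $X=X_0\oplus X_1$ and $X_1\subset Y_1$, and every $h\in N$ splits as a sum over $X_0$ and $X_1$. Use $(z|z')=\langle z,B_ez'\rangle$ as the inner product on $X_0$. We obtain
$$f_a(x_0+x_1)=\tfrac12(x_0|\rho(a)x_0)+\sum_{j=1}^rt_j(a)\gamma_j(x_1)^{p_j}/p_j.\tag{7.2}$$
Here $\rho$ is linear and $\rho(e)=I$. The $t_j(a)$ are the coordinates in those ideals of rank one whose gauges do not vanish identically on $X_1$.

The conjugate of (7.2) splits in the same way. Restrict $f_a^*=g_{a^\sharp}$ to the summand dual to $X_1$. This gives (2.2), so the restricted gauges form a Moreau system.

On the other summand we obtain $\rho(a)^{-1}=\rho'(a^\sharp)$ for a linear map $\rho'$. By homogeneity, $\rho$ and $\rho'$ vanish on ideals of degree different from two. Thus $\rho(a)^{-1}=\rho'(a^{-1})$. Expanding at $a=e+sh$ through order $s^2$ gives
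$$\rho'=\rho,\qquad\rho(h\circ h)=\rho(h)^2.$$
Consequently $\mathcal J=\{(\rho(a),t(a))\mid a\in N\}$ is closed under squaring and projects onto $R^r$. It contains $(I,\mathbf1)$ and $(2I,p_1,\dots,p_r)$, the images of $e$ and $\Theta e$.

Finally, take $W=M'$. The equality $M=B_eW$ says that the linear functions in $E$ are exactly $(w|x_0)$ with $w\in W$. The inclusion $B_hW\subset M$ says that $\rho(h)W\subset W$. If $0\ne w\in W$, then $f_e(\cdot+w)\in E$ is nonzero at $0$, so $R_0=R$. This proves (b) ⇒ (c) and completes the proof of Theorem 2. ∎

**8. Concluding comments.** First, within a standard family infimal convolution is computed by applying (2.6), adding coefficients, and applying the inverse transformation. If the data in each space of the scheme [7, (3.2)–(3.3)] come from one such family, with a change of sign for the concave data, neither problem retains a suboptimization. Corollary 2A shows that every finite-dimensional cone in $\mathcal F$ with this closure property is contained in a standard family.

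Second, the exceptional Euclidean Jordan algebra cannot occur as an ideal of coefficients, even when nonquadratic functions are allowed. Proposition 8 alone does not exclude it, but Theorem 2 does, since $\mathcal J$ is an algebra of matrices. The theorem also complements the result of Artstein-Avidan and Milman [2]. They characterize conjugation among the order-reversing involutions of the class of all closed convex functions, whereas here the transform is fixed and the classes are determined.

Third, Moreau systems have been characterized by (2.1) but not enumerated. For even gauges, Corollary 2B lists them. Without evenness, Example 2 already supplies one for every nontrivial closed convex cone.

Finally, the theorem requires both the functions and their conjugates to be finite. It does not cover indicator functions, objectives homogeneous of degree one, or the concave families of [7, Proposition 14]. Further closed families do arise when infinite values are allowed: the functions $-t\log x+\kappa$ on the positive half-line, $t>0$, are an example.
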